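\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}

\title{\textbf{A Short Proof of Convergence of String-Averaging Methods
for Best Approximation: The Finite and Infinite Cases}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A string-averaging method runs several finite sequences of operators from
the current point and averages the results. Censor and Nisenbaum proved
that, when such a method is combined with Halpern's anchoring step, its
iterates converge strongly to the common fixed point nearest to the anchor.
Their result holds for finite and for countable families of firmly
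nonexpansive operators in a real Hilbert space, and they obtain it from the
convergence theorems of Halpern, Wittmann and Bauschke.

We give a short proof that starts from the definition of firm
nonexpansiveness and quotes no convergence theorem. One inequality shows
that, if infinitely many steps made too little progress, then some common
fixed point would be nearer to the anchor than the nearest one. The proof
needs no preliminary bound on the iterates, no asymptotic regularity, no
auxiliary lemma on real sequences and no description of the fixed points of
compositions or averages. It covers the static, quasi-dynamic, simultaneous
and dynamic methods at once, and does not require the steering sequence to
have bounded variation.

\medskip\noindent
\textbf{Keywords}: String-averaging; best approximation problem; common
fixed points; firmly nonexpansive operators; Halpern iteration.
\end{abstract}

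\section{Introduction}\label{sec:intro}

Let $(T_i)_{i\in I}$ be a family of operators with a nonempty set $F$ of
common fixed points, and let $u$ be a given point, the \emph{anchor}. The
\emph{best approximation problem} asks for the point $P_F(u)$ of $F$ that is
nearest to $u$. Censor and Nisenbaum \cite{CN} proposed to find it by the
iteration
\[
x^{k+1}=\lambda_k u+(1-\lambda_k)\sum_{t\in\Omega}w(t)\,T[t](x^k),
\]
in which $\Omega$ is a set of finite strings of indices, $T[t]$ is the
composition of the operators along the string $t$, and the $w(t)$ are
positive weights with sum one. Their main result is that $x^k\to P_F(u)$ in
norm whenever $I$ is finite or countable, the $T_i$ are firmly nonexpansive,
every index occurs in some string, and $(\lambda_k)$ is a steering sequence
\cite[Theorems 5.6 and 7.5]{CN}. For finite $I$ they also allow a cycle, or
an average, of finitely many pairs $(\Omega,w)$
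\cite[Theorems 5.10 and 5.12]{CN}.

\subsection{Contribution and structure of the paper}

We prove all of these theorems by one short argument, which rests on two
observations. The first is that each string can be prolonged by one segment,
from its end-point to the new iterate $x^{k+1}$. The squared length of that
segment is exactly what averaging gains. This gives a single inequality,
(\ref{eq:key}) below, in which the distance to the anchor and the residuals
of all the $T_i$ are measured at the same point $x^{k+1}$.

The second is that one only has to examine the steps at which the desired
estimate
\[
\|x^{k+1}-P_F(u)\|^2\le(1-\lambda_k)\|x^k-P_F(u)\|^2+\lambda_k\varepsilon
\]
fails. At such a step the inequality places $x^{k+1}$ in a fixed closed ball
that misses $F$, and makes it almost fixed by each $T_i$. By weak
compactness this happens only finitely often.

Section \ref{sec:previous} compares the argument with earlier ones, and
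Section \ref{sec:prelim} sets the notation. The proof is in Section
\ref{sec:general}. The theorems of \cite{CN} are read off in Sections
\ref{sec:finite} and \ref{sec:infinite}, and Section \ref{sec:conclusion}
comments on the hypotheses.

\section{Previous related works}\label{sec:previous}

The anchored iteration is due to Halpern \cite{Halpern}. Wittmann
\cite{Wittmann} proved its convergence for one nonexpansive operator and
parameters of bounded variation, Bauschke \cite{Bauschke} treated a cycle of
operators, and Combettes \cite{Combettes} an average of countably many
firmly nonexpansive ones. The proofs in \cite{CN} identify the fixed point
set of the operator $\sum_t w(t)T[t]$ and then invoke the Halpern--Wittmann
theorem or Bauschke's theorem, where the convergence analysis takes place.

A second route uses strong (quasi-)nonexpansiveness and assumes only that
$\lambda_k\to0$ and $\sum_k\lambda_k=\infty$; see Saejung \cite{Saejung},
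Aoyama and Kimura \cite{AK}, and Aoyama, Kimura and Kohsaka \cite{AKK}.
Recently Barros, Guigues, Behling and Santos \cite[Theorem 3.3]{BGBS} proved
such a result in $\mathbb{R}^n$ from a decrease inequality involving
finitely many sets, and noted that the operator may vary with $k$. In view
of these works, we claim as new the proof below, and not the weakening of
the hypotheses of \cite{CN} that comes with it.

The shortest earlier argument that we know, and the closest to ours, is that
of Khatibzadeh and Mohebbi \cite[Theorem 2.3]{KM}. Like ours, it compares
squared distances to the anchor. It first bounds the iterates, then appeals
to a lemma of Saejung and Yotkaew \cite{SY} on real sequences, and then
proves asymptotic regularity along the subsequences specified by that lemma.
To apply it to string-averaging one must also show that the averaged
operators form a strongly quasi-nonexpansive and demiclosed sequence whose
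common fixed point set is $F$. In our proof these steps are replaced by
Lemma \ref{lem:string} and a direct reading of (\ref{eq:key}).

Several ingredients are borrowed. The idea of looking only at steps without
sufficient decrease comes from Maing\'e \cite{Mainge} and from \cite{SY}.
The product estimate that ends the proof is the simplest case of a standard
lemma, see Xu \cite{Xu}. Lemma \ref{lem:demi} is the easy case of Browder's
demiclosedness principle \cite{Browder}. Telescoping squared step lengths
along a string is a familiar tool for feasibility problems, see, e.g.,
Cegielski, Reich and Zalas \cite{CRZ}.

String-averaging itself was introduced by Censor, Elfving and Herman
\cite{CEH}, and its dynamic form by Censor and Zaslavski \cite{CZ}. For
feasibility problems with infinitely many sets or operators see Kong,
Pajoohesh and Herman \cite{KPH} and Barshad and Censor \cite{BarshadCensor}.

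\section{Preliminaries}\label{sec:prelim}

Let $D$ be a nonempty closed convex subset of a real Hilbert space $H$, and
let $\mathbb{N}=\{0,1,2,\dots\}$. We take three textbook facts for granted
(see \cite{BC}): a bounded sequence in $H$ has a weakly convergent
subsequence; a closed convex set is weakly closed; and a nonempty closed
convex set $C$ has a unique point $P_C(u)$ nearest to a given $u\in H$.

\begin{defn}
An operator $T:D\to D$ is \emph{firmly nonexpansive} (FNE) if
$\|T(x)-T(y)\|^2\le\langle x-y,T(x)-T(y)\rangle$ for all $x,y\in D$, that
is, if
\begin{equation}\label{eq:fne}
\langle T(x)-T(y),\,(x-T(x))-(y-T(y))\rangle\ge0 .
\end{equation}
\end{defn}

Such a $T$ is nonexpansive, by the Cauchy--Schwarz inequality. If $p$ lies
in its fixed point set $\Fix(T)$, then (\ref{eq:fne}) gives
$\langle T(x)-p,x-T(x)\rangle\ge0$, or equivalently
\begin{equation}\label{eq:step}
\|x-T(x)\|^2\le\|x-p\|^2-\|T(x)-p\|^2\qquad\text{for all }x\in D.
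\end{equation}
Conversely, a point $p\in D$ that satisfies (\ref{eq:step}) is fixed (take
$x=p$). These conditions are affine in $p$, so $\Fix(T)$ is closed and
convex.

\begin{defn}
A \emph{steering sequence} is a sequence $(\lambda_k)_{k\in\mathbb{N}}$ with
\begin{equation}\label{eq:lambda}
\lambda_k\in[0,1],\qquad\lambda_k\to0,\qquad
\sum_{k=0}^\infty\lambda_k=\infty,
\end{equation}
and $\sum_k|\lambda_{k+1}-\lambda_k|<\infty$. Only (\ref{eq:lambda}) will be
used.
\end{defn}

\begin{lem}\label{lem:demi}
Let $T:D\to D$ be FNE. If points $y^n\in D$ converge weakly to $z\in D$ and
$\|y^n-T(y^n)\|\to0$, then $T(z)=z$.
\end{lem}

\begin{proof}
The points $T(y^n)$ also converge weakly to $z$. Apply (\ref{eq:fne}) to
$y^n$ and $z$. The first factor converges weakly to $z-T(z)$ and the second
converges in norm to $T(z)-z$. Hence $-\|z-T(z)\|^2\ge0$.
\end{proof}

\section{String-averaging methods for best approximation: General}
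\label{sec:general}

From now on $I$ is a nonempty finite or countable set, $(T_i)_{i\in I}$ is a
family of FNE operators from $D$ to $D$ with
$F:=\bigcap_{i\in I}\Fix(T_i)\ne\emptyset$, and $u\in D$. The set $F$ is
closed and convex, so $P_F(u)$ is defined.

\begin{defn}
A \emph{string} of length $\gamma(t)=q\ge1$ is a vector
$t=(t_1,\dots,t_q)\in I^q$, and its \emph{string operator} is
$T[t]:=T_{t_q}\cdots T_{t_1}$. A set $\Omega$ of strings is \emph{fit} if
each $i\in I$ occurs in at least one of its members. We write $\mathcal{M}$
for the set of pairs $(\Omega,w)$ in which $\Omega$ is a finite or countable
fit set and $w:\Omega\to(0,1]$ has sum one.
\end{defn}

The next lemma is all that we need to know about strings. Note that the
point $y$ in it is arbitrary.

\begin{lem}\label{lem:string}
Let $x,y\in D$ and $p\in F$. If the index $i$ occurs in the string $t$, then
\[
\|T[t](x)-p\|^2-\|T[t](x)-y\|^2\le\|x-p\|^2-\frac{\|y-T_i(y)\|^2}{8\gamma(t)}.
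\]
\end{lem}

\begin{proof}
Let $q=\gamma(t)$, and let $L$ be the length of the polygonal path with
vertices $z^0:=x$, $z^\ell:=T_{t_\ell}(z^{\ell-1})$ for $1\le\ell\le q$, and
$z^{q+1}:=y$. If $i=t_j$, then
\[
\|y-T_i(y)\|\le\|y-z^j\|+\|T_i(z^{j-1})-T_i(y)\|
\le\|y-z^j\|+\|z^{j-1}-y\|\le2L .
\]
Use $q+1\le2q$ and the Cauchy--Schwarz inequality, and then sum
(\ref{eq:step}) over the first $q$ segments:
\[
\frac{\|y-T_i(y)\|^2}{8q}\le\sum_{\ell=1}^{q+1}\|z^\ell-z^{\ell-1}\|^2
\le\|x-p\|^2-\|z^q-p\|^2+\|z^q-y\|^2 .
\]
Since $z^q=T[t](x)$, this is the assertion.
\end{proof}

We let the strings and weights depend on $k$, since this costs nothing in
the proof.

\medskip\noindent
\textbf{Algorithm 1. The anchored string-averaging algorithm.}\\
\textbf{Initialization:} Take any $x^0\in D$.\\
\textbf{Iterative step:} Select $(\Omega_k,w_k)\in\mathcal{M}$ and put
\begin{equation}\label{eq:alg}
x^{k+1}=\lambda_ku+(1-\lambda_k)\sum_{t\in\Omega_k}w_k(t)\,T[t](x^k).
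\end{equation}

The series converges absolutely, because $\|T[t](x^k)-p\|\le\|x^k-p\|$ for
$p\in F$. Its sum is a limit of finite convex combinations of points of $D$,
so $x^{k+1}\in D$.

\begin{defn}\label{def:uniform}
The pairs $(\Omega_k,w_k)$ are \emph{uniformly fit} if for each $i\in I$
there is a $\delta_i>0$ such that every $\Omega_k$ contains a string $t$ in
which $i$ occurs and for which $w_k(t)/\gamma(t)\ge\delta_i$.
\end{defn}

No uniformity in $i$ is required. In particular, the condition holds
automatically if only finitely many different pairs are used.

\begin{thm}\label{thm:main}
If $(\lambda_k)$ satisfies (\ref{eq:lambda}) and the pairs $(\Omega_k,w_k)$
are uniformly fit, then the iterates of Algorithm 1 converge strongly to
$P_F(u)$.
\end{thm}

\begin{proof}
Put $p:=P_F(u)$, $d:=\|u-p\|$ and $a_k:=\|x^k-p\|^2$. For fixed $k$, the
function $f(v):=\|v-p\|^2-\|v-x^{k+1}\|^2$ is affine and continuous on $H$,
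so (\ref{eq:alg}) gives
\[
a_{k+1}=f(x^{k+1})=\lambda_kf(u)
+(1-\lambda_k)\sum_{t\in\Omega_k}w_k(t)\,f\bigl(T[t](x^k)\bigr).
\]
Apply Lemma \ref{lem:string} with $x=x^k$ and $y=x^{k+1}$. Given $i\in I$,
keep the negative term for the string provided by Definition
\ref{def:uniform}, and use $f(T[t](x^k))\le a_k$ for the other strings. We
obtain, for all $k$ and $i$,
\begin{equation}\label{eq:key}
\begin{split}
a_{k+1}\le{}&(1-\lambda_k)a_k+\lambda_k\bigl(d^2-\|u-x^{k+1}\|^2\bigr)\\
&-(1-\lambda_k)\frac{\delta_i}{8}\|x^{k+1}-T_i(x^{k+1})\|^2 .
\end{split}
\end{equation}

Fix $\varepsilon>0$ and let
$K:=\{k\in\mathbb{N}\mid a_{k+1}>(1-\lambda_k)a_k+\lambda_k\varepsilon\}$.
For $k\in K$ and every $i\in I$, (\ref{eq:key}) yields
\begin{equation}\label{eq:bad}
0\le(1-\lambda_k)\frac{\delta_i}{8}\|x^{k+1}-T_i(x^{k+1})\|^2
<\lambda_k\bigl(d^2-\varepsilon-\|u-x^{k+1}\|^2\bigr)\le\lambda_kd^2 .
\end{equation}
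Suppose that $K$ is infinite. By (\ref{eq:bad}), the points $x^{k+1}$ with
$k\in K$ satisfy $\|u-x^{k+1}\|^2<d^2-\varepsilon$, so a subsequence of them
converges weakly to some $z\in D$ with $\|u-z\|^2\le d^2-\varepsilon$. Since
$\lambda_k\to0$, (\ref{eq:bad}) also shows that
$\|x^{k+1}-T_i(x^{k+1})\|\to0$ along $K$ for each $i$. Thus $z\in F$ by
Lemma \ref{lem:demi}. This is impossible, as $z$ is nearer to $u$ than $p$
is.

Hence $K$ is finite, that is,
$a_{k+1}-\varepsilon\le(1-\lambda_k)(a_k-\varepsilon)$ for all $k$ from some
$N$ on. Therefore
\[
a_n-\varepsilon\le(a_N-\varepsilon)\prod_{k=N}^{n-1}(1-\lambda_k)
\qquad(n>N),
\]
and the product tends to zero because $\sum_k\lambda_k=\infty$. So
$\limsup_na_n\le\varepsilon$ for every $\varepsilon>0$.
\end{proof}

\section{String-averaging methods for best approximation: The finite case}
\label{sec:finite}

\begin{cor}\label{cor:finite}
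Let $I$ be finite and let $(\lambda_k)$ satisfy (\ref{eq:lambda}). Each of
the following forms of Algorithm 1 converges strongly to $P_F(u)$.
\begin{enumerate}
\item[(i)] The static method \cite[Theorem 5.6]{CN}: the same pair is used
at every step.
\item[(ii)] The quasi-dynamic method \cite[Theorem 5.10]{CN}: the pairs are
taken from a finite subset of $\mathcal{M}$, cyclically or in any other
order.
\item[(iii)] The simultaneous method \cite[Theorem 5.12]{CN}: the sum in
(\ref{eq:alg}) is replaced by
$\sum_{r=1}^s\hat w_r\sum_{t\in\Omega^{(r)}}w^{(r)}(t)T[t](x^k)$, with fixed
$(\Omega^{(r)},w^{(r)})\in\mathcal{M}$ and fixed $\hat w_r>0$ of sum one.
\item[(iv)] The dynamic method: the pairs are chosen freely, subject to
$w_k(t)\ge\Delta$ and $\gamma(t)\le\bar q$ for all $k$ and $t\in\Omega_k$,
where $\Delta>0$ and $\bar q$ are fixed.
\end{enumerate}
\end{cor}

\begin{proof}
In (i) and (ii) only finitely many pairs are used, so Theorem \ref{thm:main}
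applies. Method (iii) is the static method with
$\Omega=\bigcup_r\Omega^{(r)}$ and $w=\sum_r\hat w_rw^{(r)}$, each $w^{(r)}$
being extended by zero. In (iv) take $\delta_i=\Delta/\bar q$.
\end{proof}

The pairs in (iv) are those of \cite{CZ} and \cite[Definition 5.8]{CN}. This
case was left open in \cite{CN}.

\begin{rem}
Projections onto nonempty closed convex sets $C_i\subseteq D$ are FNE and
have the $C_i$ as their fixed point sets. So (i) contains
\cite[Theorem 6.1]{CN}, and with it the simultaneous
Halpern--Lions--Wittmann--Bauschke algorithm (strings of length one) and the
Halpern--Wittmann algorithm (a single string).
\end{rem}

\section{String-averaging methods for best approximation: The infinite case}
\label{sec:infinite}

\begin{cor}[{\cite[Theorem 7.5]{CN}}]
Let $I$ be countably infinite, let $(\Omega,w)\in\mathcal{M}$, and let
$(\lambda_k)$ satisfy (\ref{eq:lambda}). Then Algorithm 1, with
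$(\Omega_k,w_k)=(\Omega,w)$ for all $k$, converges strongly to $P_F(u)$.
\end{cor}

\begin{proof}
For each $i$ choose a string $t\in\Omega$ in which $i$ occurs, put
$\delta_i=w(t)/\gamma(t)$, and apply Theorem \ref{thm:main}.
\end{proof}

The lengths of the strings need not be bounded here. When they all equal one
we recover the algorithm of Combettes \cite{Combettes}, in the form given in
\cite[Algorithm 9]{CN}.

\section{Concluding comments}\label{sec:conclusion}

The proof is short because it uses firm nonexpansiveness in the convergence
argument itself, whereas \cite{CN} uses it to identify the limit. Two
examples show that the hypotheses on the operators and on the pairs cannot
simply be dropped. In both, $D=H=\mathbb{R}$, $I=\{1,2\}$, $F=\{0\}$,
$u=x^0=1$ and $\lambda_k=1/(k+2)$.

First, let $T_1(x)=T_2(x)=-x$ and use the single string $(1,2)$. Then
$x^k=1$ for all $k$. So the static theorem is false for operators that are
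merely nonexpansive, which answers the question in \cite[Remark 5.7]{CN}.

Second, take the FNE operators $T_1(x)=x$ and $T_2(x)=0$, and at step $k$
give the strings $(1)$ and $(2)$ the weights $1-\lambda_k$ and $\lambda_k$.
Then $x^{k+1}=\lambda_k+(1-\lambda_k)^2x^k$, and $x^k\ge1/2$ implies
$x^{k+1}\ge(1+\lambda_k^2)/2\ge1/2$. So convergence to $P_F(u)$ can fail
when the pairs vary in $\mathcal{M}$ without any restriction.

\end{document}
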